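# Asymptotically Pareto-Optimal Kinodynamic Planning from Particles in Lipschitz Stochastic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies risk-cost planning over sequences of at most $\bar K$ feedback policies in reactive stochastic hybrid environments. Vielmetti, Cherenson, and Panagou proved that their planner, SMO-SST, approaches the Pareto front up to a fixed error. Their theorem assumes exact propagation of probability laws and states no rate. We propose a modified planner, Spliced-Particle SST (SP-SST), whose nodes share their simulated transitions. Under the same compactness, Lipschitz, and boundary assumptions, it converges almost surely to the front itself, using only forward simulation of particles. For Lipschitz-parameterized policies, its error after $N$ simulator calls is $O((\log N/N)^{1/(d+2)})$, where $d$ is an explicit dimension independent of the horizon. When $\bar K$ exceeds the continuous state dimension, this rate is minimax optimal, including the logarithm, among planners that see the dynamics through independent samples. We also give instances with $d=3$ on which SMO-SST needs $\Omega(\epsilon^{-(\bar K-2)})$ iterations in the worst case to reach error $\epsilon$, under any preset schedule of its parameters. Our upper bounds count simulator calls, not arithmetic operations.

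## I. Introduction

This paper concerns the tradeoff between safety risk and expected cost when a stochastic nonlinear robot moves in an environment that reacts to it. We use the model of Vielmetti, Cherenson, and Panagou [1], in which the environment is a stochastic hybrid system and a plan is a sequence of at most $\bar K$ feedback policies. State distributions in this model are rarely available in closed form, so a planner must estimate both objectives by simulation.

For deterministic systems, Stable Sparse RRT (SST) is asymptotically near-optimal, and SST\* shrinks its radii to remove the residual error [2]. Razzaq et al. [3] extend SST to near-optimal Pareto fronts. Deshpande and How [4] prove finite-sample guarantees for a pruned breadth-first search on differentially flat systems. Under uncertainty, PUMP [5] searches over cost and collision probability for linear Gaussian models, and KiTe [6] is asymptotically optimal for a single objective over Gaussian beliefs.

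The closest result to ours is [1, Thm. 3]. It shows that Stochastic Multi-Objective SST (SMO-SST), with witness radius $\delta_{\mathrm w}$ and risk resolution $\delta_q$, almost surely covers the Pareto front in the limit, up to the risk and cost errors

$$
2(\bar K-1)L_{\rm risk}\delta_{\mathrm w}+\min\{\delta_q,2\delta_{\mathrm w}\}
\quad\text{and}\quad
2(\bar K-1)L_{\rm cost}\delta_{\mathrm w}. \tag{1}
$$

The theorem requires every node to carry its exact state distribution. Asymptotic optimality and guarantees for particles are both left open in [1].

Other work reuses simulated data across policies. Examples are sampled Markov chain approximations [7], [8], shared random scenarios [9], and the stitching of one-step transitions [10], including with an exogenous component factored out [11]. Conditional independence is known to reduce the sample cost of finite Markov decision processes [12]. For Lipschitz problems with one objective and unrestricted Markov policies, the bounds of [13] correspond to a sample exponent of two plus the full state-action dimension. We use the ideas of stitching and factoring. These works do not, however, determine the simulation cost of the Pareto front of a prescribed class of policy sequences.

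Let $n_e,n_z,n_u,n_\theta$ be the dimensions of the ego state, continuous environment state, control, and policy parameter, and put

$$
n:=n_e+n_z,\qquad d:=n+\min\{n_\theta,\,(n_u-n_z)_+\}. \tag{2}
$$

Under the regularity assumptions of [1], we contribute the following.

1. **Algorithm and analysis:** SP-SST replaces both errors in (1) by zero and uses only particles. It converges at a polynomial rate in the number $N$ of simulator calls. For Lipschitz-parameterized policies the rate is $O((\log N/N)^{1/(d+2)})$, and the horizon affects only the constant (Theorem 3).
2. **Matching lower bound:** If $\bar K>n$, no planner that samples the dynamics with fresh noise has a better worst-case rate. For smaller $\bar K$, we determine the optimal rate whenever a policy may be held for more than $\min\{n,n_\theta\}$ steps (Theorem 4 and Corollary 2).
3. **Separation from SMO-SST:** On instances with $d=3$, SMO-SST with fixed parameters almost surely stays away from the front. With any preset parameter schedule it needs $\Omega(\epsilon^{-(\bar K-2)})$ iterations in the worst case, while SP-SST needs $O(\epsilon^{-5}\log(1/\epsilon))$ simulator calls (Theorem 5).

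The running time of SP-SST still has an exponent that grows with $\bar K$. Proposition 1 shows that this is unavoidable under a standard complexity hypothesis.

*Organization:* Sections II and III fix the model and the error criterion. Section IV gives the planner, and Section V proves its guarantees. Section VI establishes the lower bounds, and Section VII concludes.

## II. System Model

*Notation:* $\|\cdot\|$ is the Euclidean norm, $(a)_+=\max\{a,0\}$, and logarithms are natural. Vector inequalities are componentwise, and $\mathbf 1=(1,1)$. Constants in $O(\cdot)$ may depend on the problem data, including the horizon, but not on the accuracy or confidence.

The model is that of [1]. A joint state $y=(x,\xi)\in\mathcal Y$ consists of an ego state $x\in\mathcal X\subset\mathbb R^{n_e}$ and an environment state $\xi=(m,z)\in\mathbb M\times\mathcal Z$, where $\mathcal Z\subset\mathbb R^{n_z}$. The sets $\mathcal X,\mathcal Z$ are compact and convex, $\mathbb M$ is finite, and the control set $\mathcal U\subset\mathbb R^{n_u}$ is compact. The dynamics are

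$$
x_{t+1}=f_e(x_t,u_t,w_t),\qquad
m_{t+1}\sim\rho_{m_t,\cdot}(x_t,z_t),\qquad
z_{t+1}=f_\xi(m_t,m_{t+1},z_t,x_t,\nu_t). \tag{3}
$$

The disturbances $(w_t)$ and $(\nu_t)$ are independent IID sequences. Given the past, $m_{t+1}$ is drawn independently of $w_t,\nu_t$. We write $F_{m,m'}(x,z,u,w,\nu)$ for the successor state when the mode moves from $m$ to $m'$.

For a constant $C_M>0$, distances are measured by

$$
d_{\mathcal Y}(y,y')=\|x-x'\|+\|z-z'\|+C_M\mathbb 1_{m\ne m'},\qquad D:=\max\{1,\operatorname{diam}\mathcal Y\}.
$$

The safe set $\mathcal Y_{\rm safe}$ is closed, and $\partial\mathcal Y_{\rm safe}$ is its boundary in $\mathcal Y$. Put $\chi(y)=\mathbb 1_{y\notin\mathcal Y_{\rm safe}}$. The failure flag obeys $b_0=\chi(y_0)$ and $b_{t+1}=b_t\vee\chi(y_{t+1})$. The space $\mathcal Y\times\{0,1\}$ carries the metric $d_b=d_{\mathcal Y}/D+|b-b'|$, and $W_1$ is the associated Wasserstein distance.

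**Assumption 1 (Dynamics).** There are constants $L_y,L_u,L_\rho,L_\partial>0$ such that the following hold for all arguments, where $\Delta=\|x-x'\|+\|z-z'\|$:

- (a) $d_{\mathcal Y}\big(F_{m,m'}(x,z,u,w,\nu),F_{m,m'}(x',z',u',w,\nu)\big)\le L_y\Delta+L_u\|u-u'\|$;
- (b) $|\rho_{m,m'}(x,z)-\rho_{m,m'}(x',z')|\le L_\rho\Delta$;
- (c) if $\rho_{m,m'}(x,z)>0$ and $\epsilon\ge0$, then $\mathbb P\big(d_{\mathcal Y}(F_{m,m'}(x,z,u,w_t,\nu_t),\partial\mathcal Y_{\rm safe})\le\epsilon\big)\le L_\partial\epsilon$.

### A. Feedback Policy Sequences

Let $\Pi$ be a set of policies $\pi:\mathcal Y\to\mathcal U$, with the supremum metric $d_\Pi$. A *policy sequence* $\sigma=((\pi_i,\tau_i))_{i=1}^k$ applies each $\pi_i$ in turn for $\tau_i\in\{1,\dots,\tau_{\max}\}$ steps. Let $\Sigma$ be the set of sequences with $0\le k\le\bar K$. Their horizons $T(\sigma)=\sum_i\tau_i$ are at most $H:=\bar K\tau_{\max}$. Concatenation is written $\sigma\Vert\gamma$.

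**Assumption 2 (Policies).** $(\Pi,d_\Pi)$ is compact, and every $\pi\in\Pi$ is $L_\pi$-Lipschitz within each mode.

We call $\Pi$ *parametric* if $\Pi=\{\pi_\theta:\theta\in\Theta\}$ for a compact $\Theta\subset\mathbb R^{n_\theta}$ and a map $\theta\mapsto\pi_\theta$ that is Lipschitz in $d_\Pi$. This is assumed only where stated.

## III. Problem Formulation

From a known initial state $y_{\rm init}$, a sequence of horizon $T$ has the risk-cost objective

$$
J(\sigma)=\Big(\mathbb E[b_T],\ \ \mathbb E\Big[\sum_{t<T}\ell(x_t,u_t)+\ell_T(x_T)\Big]\Big).
$$

**Assumption 3 (Costs).** The costs are nonnegative. The running cost $\ell$ is $L_\ell$-Lipschitz in $\|x-x'\|+\|u-u'\|$, and the terminal cost $\ell_T$ is $L_{\ell_T}$-Lipschitz.

**Definition 1 (Simulator).** A call $\texttt{Step}(y,u)$ returns a successor drawn from (3) with fresh randomness. A planner knows the spaces, policies, costs, and safe set, and sees the dynamics only through $\texttt{Step}$. It is a *forward* planner if, in every call, $y$ is $y_{\rm init}$ or an earlier output and $u=\pi(y)$ for some $\pi\in\Pi$.

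A forward call advances one particle by one step, as in the implementation of SMO-SST.

**Definition 2 (Pareto Error).** An *archive* $\mathcal R$ is a finite nonempty set of entries $(\sigma,\hat J)$, with $\sigma\in\Sigma$ and a label $\hat J\in\mathbb R^2$. Its error $\operatorname{err}(\mathcal R)$ is the least $\epsilon$ such that

- (a) every entry satisfies $\|\hat J-J(\sigma)\|_\infty\le\epsilon$;
- (b) for every $\sigma^*\in\Sigma$, some entry satisfies $J(\sigma)\le J(\sigma^*)+\epsilon\mathbf 1$.

Condition (b) is the coverage requirement of [1]. Condition (a) holds automatically there, because labels are exact. With samples it must be required, since otherwise a planner could list a dense set of sequences without evaluating any. If the error tends to zero, then [1, Def. 5] holds with tolerance $(0,0)$. We call this *asymptotic Pareto optimality*.

## IV. Methods

We recall SMO-SST, explain how particles are shared between nodes, and then state the planner.

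### A. Preliminaries: SMO-SST

A node of SMO-SST stores a policy sequence, the resulting law of $(y,b)$, and its objective vector. Each iteration picks a uniformly random active node of depth below $\bar K$ and appends a random policy and duration. The child joins the nearest *witness* of its depth if that witness's center is within $\delta_{\mathrm w}$ in $W_1$. Otherwise it becomes the center of a new witness. A witness keeps active at most one nondominated node in each risk interval of width $\delta_q$. Among nodes with equal objectives, it keeps the earliest.

### B. Extension to Shared Particles

Fix a resolution $\delta\in(0,1/2]$ and a failure probability $\alpha\in(0,1)$. Let $\Pi_\delta$ be a maximal $\delta$-separated subset of $\Pi$, so that every policy is within $\delta$ of it. Let $\Sigma_\delta$ be the set of sequences with policies in $\Pi_\delta$.

Using cubic grids of side proportional to $\delta$, partition each mode of $\mathcal Y$ into *state cells* and partition $\mathcal X\times\mathcal U$ into *ego cells*. The cells have diameter at most $\delta$, in $d_{\mathcal Y}$ and in $\|x-x'\|+\|u-u'\|$ respectively. Let $M_y$ count the state cells, and let $M$ count the cells of both kinds. Set

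$$
\Lambda=\log\frac{13HM^2|\Sigma_\delta|}{\alpha},\qquad
N_a=\Big\lceil\frac{M_y+\Lambda}{\delta}\Big\rceil,\qquad
N_s=\Big\lceil\frac{\Lambda}{\delta}\Big\rceil,\qquad
N_p=\Big\lceil\frac{\Lambda}{\delta^2}\Big\rceil. \tag{4}
$$

For each time $t$, the planner builds a set $\mathcal A_t$ of visited states, called *anchors*, with at most one per state cell. It starts from $\mathcal A_0=\{y_{\rm init}\}$.

**Definition 3 (Move and Donor).** A *move* at time $t$ is a pair $(y,\kappa)$, where $y=(x,\xi)\in\mathcal A_t$ and $\kappa$ is an ego cell containing $(x,\pi(y))$ for some $\pi\in\Pi_\delta$. Fix one such $\pi$. To *execute* the move is to call $\texttt{Step}(y,\pi(y))$. For each anchor, and for each ego cell that occurs, fix one move involving it as its *donor*.

**Definition 4 (Bank).** To draw a *bank* of size $k$, execute the donor of each ego cell $\kappa$ a total of $k$ times and keep the ego components $x^\kappa_1,\dots,x^\kappa_k$. In separate calls, execute the donor of each anchor $y$ a total of $k$ times and keep the environment components $\xi^y_1,\dots,\xi^y_k$. The *spliced particles* of a move $(y,\kappa)$ are $\tilde y_i=(x_i^\kappa,\xi_i^y)$.

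The cost of a bank is proportional to the sum of the numbers of anchors and ego cells, which can be far smaller than the number of moves.

Once $\mathcal A_{t+1}$ is complete, let $\operatorname{snap}$ map each state to a nearest anchor in $\mathcal A_{t+1}$, with ties broken in a fixed order. A bank of size $N_p$ then defines a Markov kernel by

$$
\hat{\mathcal T}_tV(y,b,\pi)=\frac1{N_p}\sum_{i=1}^{N_p}V\big(\operatorname{snap}(\tilde y_i),\ b\vee\chi(\tilde y_i)\big). \tag{5}
$$

Here the $\tilde y_i$ belong to the move at $y$ whose cell contains $(x,\pi(y))$. Safety is tested before snapping.

### C. Spliced-Particle SST (SP-SST)

A node $v$ holds a sequence $\sigma_v$, a law $P_v$ on $\mathcal A_{T(\sigma_v)}\times\{0,1\}$, and an accumulated running cost $g_v$. Its label is

$$
\hat J_v=(\hat q_v,\hat c_v)=\Big(\int b\,dP_v,\ \ g_v+\int\ell_T\,dP_v\Big).
$$

The root $v_0$ has the empty sequence, the point mass at $(y_{\rm init},b_0)$, and $g_{v_0}=0$. The operation $\texttt{Propagate}(v,\pi,\tau)$ appends $(\pi,\tau)$ to the sequence and repeats two updates $\tau$ times. It adds $\int\ell(x,\pi(y))\,dP$ to $g$, and it pushes $P$ through the kernel (5) for the current time. It makes no simulator calls.

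**Algorithm 1: One epoch of SP-SST with parameters $\delta,\alpha$**

1. For $t=0,\dots,H-1$:
   - Let $\mathcal I$ be the set of moves at time $t$, fix the donors, and set $\mathcal A_{t+1}=\varnothing$.
   - While $\mathcal I\neq\varnothing$, perform a *round*:
     - (i) Execute $N_a$ moves drawn independently and uniformly from $\mathcal I$. Add each output to $\mathcal A_{t+1}$ if its state cell has no anchor yet.
     - (ii) Draw a fresh bank of size $N_s$. Score each move in $\mathcal I$ by the mean distance from its spliced particles to $\mathcal A_{t+1}$.
     - (iii) Remove from $\mathcal I$ the $\lceil|\mathcal I|/2\rceil$ moves with the lowest scores.
   - Draw a fresh bank of size $N_p$ and form $\hat{\mathcal T}_t$.
2. Make $v_0$ active. For $k=1,\dots,\bar K$:
   - Propagate every active node of depth $k-1$ with every $\pi\in\Pi_\delta$ and every duration.
   - Assign each child to a depth-$k$ witness whose center is within $\delta$ in $W_1$. If there is none, create one centered at the child's law.
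   - In each witness, keep active only one node, of least $g_v$.
3. Among all generated nodes, including $v_0$, keep one of least $\hat c_v$ for each value of $\lfloor\hat q_v/\delta\rfloor$. Discard dominated labels and return the remaining pairs $(\sigma_v,\hat J_v)$.

SP-SST runs epochs $j=1,2,\dots$ with $\delta=\alpha=2^{-j}$. We write $\mathcal R^{(N)}$ for the archive of the last epoch completed within $N$ simulator calls in total. SP-SST is a forward planner and does not need to know any Lipschitz constant.

The Wasserstein witnesses and risk intervals come from [1], the shrinking radii from [2], and the depth-by-depth sweep resembles [4]. The halving in step (iii) is in the spirit of median elimination [14]. Here it serves to find anchors that cover the successors of all moves without executing each move.

## V. Analysis

We first show that the true value of every continuation is Lipschitz. We then show that the shared particles integrate all of these values accurately, and that pruning preserves them. Counting simulator calls gives the main result. Assumptions 1–3 hold throughout, and

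$$
\bar C:=\max\{1,\ H\max\ell+\max\ell_T\},\qquad L_F:=\max\{L_y,L_u\}.
$$

### A. Continuity of the Continuation Values

This subsection gives a pointwise form of the continuity argument in [1, Thm. 1].

Suppose $Y=F_{m,m'}(x,z,u,w,\nu)$ with $\rho_{m,m'}(x,z)>0$, and let $Y'$ be a random state in mode $m'$ with $d_{\mathcal Y}(Y,Y')\le\epsilon$. By convexity, the segment joining $Y$ and $Y'$ lies in $\mathcal Y$. If exactly one endpoint is safe, the segment meets $\partial\mathcal Y_{\rm safe}$. Assumption 1(c) therefore gives

$$
\mathbb P(\chi(Y)\ne\chi(Y'))\le L_\partial\epsilon. \tag{6}
$$

Define the true transition operator by $\mathcal TV(y,b,u)=\mathbb E\,V(Y,b\vee\chi(Y))$, where $Y\sim\texttt{Step}(y,u)$.

**Lemma 1 (One-Step Sensitivity).** *Let $V:\mathcal Y\times\{0,1\}\to[0,\bar C]$ be $L_V$-Lipschitz in $y$ within each mode. If $y,y'$ share a mode and $\Delta=d_{\mathcal Y}(y,y')$, then*

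$$
|\mathcal TV(y,b,u)-\mathcal TV(y',b,u')|\le(L_V+\bar CL_\partial)(L_y\Delta+L_u\|u-u'\|)+\bar C|\mathbb M|L_\rho\Delta .
$$

*Proof.* Write $\mathcal TV(y,b,u)=\sum_{m'}\rho_{m,m'}(x,z)E_{m'}(y,u)$, where $E_{m'}$ is the expectation with the next mode fixed to $m'$. First replace $E_{m'}(y,u)$ by $E_{m'}(y',u')$, using the same disturbances. Only modes with $\rho_{m,m'}(x,z)>0$ contribute, so Assumption 1(a) and (6) bound the change by the first term. Then replace the weights by $\rho_{m,m'}(x',z')$. Assumption 1(b) bounds this change by the second term. ∎

For a nonempty $\gamma\in\Sigma$ with first policy $\pi$, let $\gamma^-$ be $\gamma$ with its first time step removed. Define $V^\gamma:\mathcal Y\times\{0,1\}\to[0,\bar C]^2$ by

$$
V^\varnothing(y,b)=(b,\ell_T(x)),\qquad
V^\gamma(y,b)=\big(0,\ell(x,\pi(y))\big)+\mathcal TV^{\gamma^-}(y,b,\pi(y)). \tag{7}
$$

The Markov property gives $J(\gamma)=V^\gamma(y_{\rm init},b_0)$. Note that $\gamma\in\Sigma_\delta$ implies $\gamma^-\in\Sigma_\delta$. Set $L^{(0)}=L_{\ell_T}$ and

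$$
L^{(s+1)}=L_\ell(1+L_\pi)+(L^{(s)}+\bar CL_\partial)(L_y+L_uL_\pi)+\bar C|\mathbb M|L_\rho,
$$

$$
L:=\max\{L^{(0)},\dots,L^{(H)},\ \bar C,\ \bar C/C_M\},\qquad C_\Pi:=L_\ell+(L+\bar CL_\partial)L_u .
$$

**Lemma 2 (Lipschitz Continuation Values).** *For every $\gamma\in\Sigma$,*

$$
\|V^\gamma(y,b)-V^\gamma(y',b')\|_\infty\le L\big(d_{\mathcal Y}(y,y')+|b-b'|\big). \tag{8}
$$

*Moreover, for every $\sigma^*\in\Sigma$ there is $\sigma\in\Sigma_\delta$ with $\|J(\sigma)-J(\sigma^*)\|_\infty\le HC_\Pi\delta$.*

*Proof.* By (7), Lemma 1, and induction on $T(\gamma)$, each component of $V^\gamma$ is $L^{(T(\gamma))}$-Lipschitz in $y$ within each mode. If the modes or the flags differ, the right side of (8) is at least $\bar C$. This proves (8).

Now let $\gamma,\gamma'$ have equal durations, with corresponding policies within $\delta$. Lemma 1 with $y=y'$ gives

$$
\sup\|V^\gamma-V^{\gamma'}\|_\infty\le C_\Pi\delta+\sup\|V^{\gamma^-}-V^{\gamma'^-}\|_\infty .
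$$

Round each policy of $\sigma^*$ to $\Pi_\delta$ and iterate this inequality at most $H$ times. ∎

### B. Accuracy of the Shared Particles

The next lemma uses the structure of (3): the ego update ignores the environment, and the environment update ignores the control.

**Lemma 3 (Splicing).** *Given everything drawn before a bank, the spliced particles of a move $(y,\kappa)$ are IID. Their law is the same for all banks at that time. If $\tilde Y$ has this law and $(x,u)\in\kappa$, then $\tilde Y$ can be coupled with $Y\sim\texttt{Step}(y,u)$ so that*

$$
d_{\mathcal Y}(\tilde Y,Y)\le L_F\delta,\qquad \mathbb P(\chi(\tilde Y)\ne\chi(Y))\le L_\partial L_F\delta .
$$

*Proof.* Let $(\bar x,\bar u)\in\kappa$ be the ego state and control used by the donor of $\kappa$. The calls are independent and the donors are fixed. Hence the particles are independent copies of $\tilde Y=(f_e(\bar x,\bar u,w),\xi')$, where $\xi'$ is an environment successor of $y$ independent of $w$.

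Put $Y=(f_e(x,u,w),\xi')$, which has the required law. The distance bound follows from Assumption 1(a) and the diameter of $\kappa$. For the probability bound, condition on the next mode and apply (6). ∎

Splicing produces states that the simulator never visited, and a forward planner cannot continue from them. We must therefore show that they lie close to anchors on average, for every move. Executing each move separately would forfeit the saving from splicing. The halving rounds avoid this.

**Theorem 1 (Simultaneous Anchor Coverage).** *Fix $t$ and condition on all draws for earlier times. With probability at least $1-5M^2e^{-\Lambda}$, the completed set $\mathcal A_{t+1}$ satisfies*

$$
\mathbb E_{\tilde Y}\,d_{\mathcal Y}(\tilde Y,\mathcal A_{t+1})\le(22D+8L_F)\delta \tag{9}
$$

*for the spliced law of every move at time $t$.*

*Proof.* Condition on the history before a round. The outputs of step (i) are IID from the uniform mixture $\bar P$ of the true successor laws of the moves in $\mathcal I$. A fixed union of state cells with $\bar P$-mass above $\delta$ is missed by all outputs with probability at most $e^{-\delta N_a}\le e^{-M_y-\Lambda}$. There are at most $2^{M_y}$ such unions. So, except with probability $e^{-\Lambda}$, the cells without an anchor have $\bar P$-mass at most $\delta$.

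On this event, the mean distance to the current anchors under $\bar P$ is at most $\delta+D\delta\le2D\delta$. Let $s_\iota$ be the mean distance to these anchors under the spliced law of move $\iota$. By Lemma 3,

$$
\frac1{|\mathcal I|}\sum_{\iota\in\mathcal I}s_\iota\le(2D+L_F)\delta. \tag{10}
$$

Now condition also on step (i). A variable $X\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Apply the exponential Markov inequality to the $N_s\ge\Lambda/\delta$ sampled distances, divided by $D$. Except with probability $2e^{-\Lambda}$, the score $\hat s_\iota$ satisfies

$$
s_\iota/2-D\delta\le\hat s_\iota\le2s_\iota+D\delta. \tag{11}
$$

Suppose (10) holds and (11) holds for all $\iota\in\mathcal I$. The average score is then at most $(5D+2L_F)\delta$. For each removed move, at least $|\mathcal I|/2$ scores are as large as its own, so its score is at most $(10D+4L_F)\delta$. The left inequality in (11) gives $s_\iota\le(22D+8L_F)\delta$. Anchors added later can only decrease this quantity, and every move is eventually removed.

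There are at most $M^2$ moves, and hence at most $M^2$ rounds. The sizes of $\mathcal I$ over all rounds sum to at most $2M^2$. A union bound gives the stated probability. ∎

Define $C_1:=\bar C(1+L_\partial L_F)+L(22D+9L_F)$.

**Corollary 1 (Uniform One-Step Accuracy).** *With probability at least $1-\alpha$,*

$$
\big\|\hat{\mathcal T}_tV^\gamma(y,b,\pi)-\mathcal TV^\gamma(y,b,\pi(y))\big\|_\infty\le C_1\delta \tag{12}
$$

*for all $t<H$, $y\in\mathcal A_t$, $b\in\{0,1\}$, $\pi\in\Pi_\delta$, and $\gamma\in\Sigma_\delta$.*

*Proof.* Condition on everything before the final bank at time $t$. Fix a move, a flag, and a component of some $V^\gamma$. This function does not depend on the samples, so the summands in (5) are IID in $[0,\bar C]$. By Hoeffding's inequality [15], their average differs from its mean by more than $\bar C\delta$ with probability at most $2e^{-2N_p\delta^2}\le2e^{-\Lambda}$. There are at most $4M^2|\Sigma_\delta|$ choices of move, flag, and component.

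On the event of Theorem 1, removing $\operatorname{snap}$ changes the mean by at most $L(22D+8L_F)\delta$, by (8). Replacing the spliced successor by the true successor under $\pi(y)$ changes it by at most $(L+\bar CL_\partial)L_F\delta$, by Lemma 3. The three errors sum to $C_1\delta$. The total failure probability is at most $HM^2(5+8|\Sigma_\delta|)e^{-\Lambda}\le\alpha$. ∎

The corollary does not require a sampled successor law to be close to the true one in $W_1$. It controls only the integrals of the continuation values, and their number enters through a logarithm.

### C. Persistence Under Pruning

The kernels (5) need not be Lipschitz uniformly in $\delta$, so the pruning analysis of [1] does not apply to them directly. We instead evaluate each sampled prefix against the true value of its continuation.

**Theorem 2 (Accurate and Persistent Labels).** *Suppose (12) holds. Then every generated node satisfies $\|\hat J_v-J(\sigma_v)\|_\infty\le HC_1\delta$. Moreover, for every $\sigma\in\Sigma_\delta$, some generated node satisfies*

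$$
\hat J_v\le J(\sigma)+\big(HC_1+2(\bar K-1)LD\big)\delta\,\mathbf 1 .
$$

*Proof.* For $\sigma_v\Vert\gamma\in\Sigma_\delta$, define

$$
\Phi(v,\gamma)=(0,g_v)+\int V^\gamma\,dP_v .
$$

Then $\Phi(v_0,\sigma)=J(\sigma)$ and $\Phi(v,\varnothing)=\hat J_v$. By (7), one time step of propagation replaces one application of $\mathcal T$ by $\hat{\mathcal T}_t$, under a law supported on $\mathcal A_t\times\{0,1\}$. Thus, for $v'=\texttt{Propagate}(v,\pi,\tau)$, inequality (12) gives

$$
\|\Phi(v',\gamma)-\Phi(v,(\pi,\tau)\Vert\gamma)\|_\infty\le\tau C_1\delta. \tag{13}
$$

Summing along the path from the root proves the first claim.

Let $r$ be the node kept active by the witness of $v$. Then $g_r\le g_v$ and $W_1(P_r,P_v)\le2\delta$. By (8), both components of $V^\gamma$ are $LD$-Lipschitz in $d_b$. Therefore

$$
\Phi(r,\gamma)\le\Phi(v,\gamma)+2LD\delta\,\mathbf 1. \tag{14}
$$

Starting at the root, apply the segments of $\sigma$ in order. After each segment except the last, pass to the active node of the current witness. This preserves depth, and Algorithm 1 generates every child used in the process. The errors from (13) total at most $HC_1\delta$, and (14) is used at most $\bar K-1$ times. ∎

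### D. Asymptotic Pareto Optimality

It remains to count simulator calls.

**Lemma 4 (Simulation Cost).** *If $\Pi$ is parametric, an epoch makes $O\big(\delta^{-(d+2)}\log\frac1{\alpha\delta}\big)$ calls. For general $\Pi$, the same bound holds with $d$ replaced by $d':=2n+(n_u-n_z)_+$.*

*Proof.* Let $M_b$ be $M_y$ plus the number of ego cells that meet

$$
E=\{(x,\pi(y)):\ y=(x,\xi)\in\mathcal Y,\ \pi\in\Pi\}.
$$

A bank of size $k$ costs at most $M_bk$ calls. For each time there are at most $1+2\log_2M=O(\log(1/\delta))$ rounds. The total number of calls is therefore at most

$$
H\big[(1+2\log_2M)(N_a+M_bN_s)+M_bN_p\big]=O(M_b\Lambda\delta^{-2}).
$$

We have $M_y=O(\delta^{-n})$, and there are $O(\delta^{-(n_e+n_u)})$ ego cells.

If $\Pi$ is parametric, then $E$ is a finite union of Lipschitz images of bounded subsets of $\mathbb R^{n+n_\theta}$. It therefore meets $O(\delta^{-(n+n_\theta)})$ cells. Since $\max\{n,\min\{n_e+n_u,n+n_\theta\}\}=d$, we obtain $M_b=O(\delta^{-d})$. Also $|\Pi_\delta|=O(\delta^{-n_\theta})$, so $\Lambda=O(\log\frac1{\alpha\delta})$.

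In general, $M_b=O(\delta^{-n-(n_u-n_z)_+})$. Take a $\delta/(4L_\pi)$-net of each mode, with $O(\delta^{-n})$ points in total. Round policy values at these points to control cells of diameter at most $\delta/4$. Two policies with the same rounded values are within $3\delta/4$. Hence $\log|\Pi_\delta|=O(\delta^{-n}\log(1/\delta))$, and $\Lambda=O(\delta^{-n}\log\frac1{\alpha\delta})$. ∎

We can now state the main result.

**Theorem 3 (Almost-Sure Asymptotic Pareto Optimality).** *Let Assumptions 1–3 hold, and put*

$$
C:=2HC_1+HC_\Pi+2(\bar K-1)LD+1 .
$$

*An epoch of SP-SST returns at most $1+1/\delta$ entries, and its error is at most $C\delta$ with probability at least $1-\alpha$. With probability one, $\operatorname{err}(\mathcal R^{(N)})\to0$. If $\Pi$ is parametric, there is a deterministic constant $C'$ such that, with probability one,*

$$
\operatorname{err}(\mathcal R^{(N)})\le C'\Big(\frac{\log N}{N}\Big)^{1/(d+2)}\quad\text{for all sufficiently large }N. \tag{15}
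$$

*For general $\Pi$, (15) holds with $d'$ in place of $d$.*

*Proof.* The size bound holds because $\hat q_v\in[0,1]$. Work on the event of Corollary 1. Condition (a) of Definition 2 follows from Theorem 2.

For condition (b), fix $\sigma^*\in\Sigma$. Round it to $\sigma\in\Sigma_\delta$ by Lemma 2, and take the node $v$ that Theorem 2 supplies for $\sigma$. Step 3 of Algorithm 1 leaves an entry $(\sigma',\hat J')$ with $\hat J'\le\hat J_v+\delta\mathbf 1$. Hence

$$
J(\sigma')\le\hat J'+HC_1\delta\,\mathbf 1\le J(\sigma^*)+C\delta\,\mathbf 1 .
$$

The failure probabilities $2^{-j}$ are summable. By the Borel–Cantelli lemma, almost surely all but finitely many epochs $j$ have error at most $C2^{-j}$. Every epoch terminates, so the error tends to zero.

Suppose $\mathcal R^{(N)}$ comes from epoch $j$. The first $j+1$ epochs then use more than $N$ calls, so Lemma 4 gives $N=O(j2^{j(d+2)})$. If $j\le\log_2N$, this yields $2^{-j}=O((\log N/N)^{1/(d+2)})$. Otherwise $2^{-j}<1/N$. This proves (15), and the argument for $d'$ is identical. ∎

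Theorem 3 removes both errors in (1), replaces exact laws by finitely many particles, and supplies a rate. Like the constants in (1), $C$ can grow exponentially with $H$. The exponent of the rate does not depend on $H$.

## VI. Worst-Case Evaluation

We evaluate the guarantee analytically on two families of instances. The first shows that the rate is optimal. The second shows that tuning SMO-SST cannot achieve it. In this section, superscripts on vectors denote coordinates, and $\operatorname{clip}$ is coordinatewise projection onto $[0,1]$.

### A. Environment and Dynamics

Fix $n_e,n_u,n_\theta\ge1$ and $n_z\ge0$, and suppose that

$$
\bar K>n\qquad\text{or}\qquad\tau_{\max}>\min\{n,n_\theta\}. \tag{16}
$$

Let $k:=\min\{d,\bar Kn_\theta\}$ and $r:=(k-n)_+$. By (2), $r\le n_\theta$, and $n_z+r\le n_u$ whenever $r>0$. If $\bar K>n$, then $\bar Kn_\theta\ge n+n_\theta$, so $k=d$.

The instance collects $k$ policy parameters and then performs one random trial whose failure probability depends on them. Take a single mode, the initial state $0$, scalar disturbances $w,\nu$ uniform on $[0,1]$, and

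$$
\mathcal X\times\mathcal Z=[0,2H+1]^n,\qquad\mathcal U=[0,1]^{n_u},\qquad\Theta=[0,1]^{n_\theta}.
$$

*Clock.* Let $\lambda_0,\dots,\lambda_{H-1}$ be a continuous piecewise-linear partition of unity on $[0,2H+1]$, with $\lambda_t=1$ on $[2t,2t+1]$. The dynamics and policies are

$$
F=\sum_t\lambda_t(x^1)F_t,\qquad\pi_\theta=\sum_t\lambda_t(x^1)\pi_{\theta,t},
$$

with the rules $F_t$ and $\pi_{\theta,t}$ given below. Rule $t$ reads the register $R_t=\operatorname{clip}((x,z)-2te_1)\in[0,1]^n$, where $e_1$ is the first unit vector. Unless specified otherwise, $\pi_{\theta,t}=0$.

*Loading.* A sequence of horizon $H$ has $\bar K$ segments of duration $\tau_{\max}$, and hence $\bar Kn_\theta$ scalar parameters. Reserve the first $r$ parameters of the last segment. Choose $k-r\le n$ other parameters, and give them distinct *loading times* $t\le H-2$, each within its own segment.

Condition (16) makes this possible. If $\bar K>n$, take one parameter from each of the first $k-r$ segments. Otherwise, any choice places at most $\min\{n,n_\theta\}\le\tau_{\max}-1$ parameters in a segment.

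At the loading time $t$ of a parameter with coordinate index $c$, set

$$
\pi_{\theta,t}=\theta^ce_1,\qquad F_t=(u^1,R_t^1,\dots,R_t^{n-1})+(2t+2)e_1 .
$$

At all other times $t\le H-2$, set $F_t=R_t+(2t+2)e_1$.

*Trial.* The last rule forms a vector $a\in[0,1]^k$. If $r=0$, it consists of the first $k$ entries of $R_{H-1}$. If $r>0$, it consists of the first $n_e$ entries of $R_{H-1}$ followed by the first $k-n_e$ entries of $u$, and we set

$$
\pi_{\theta,H-1}(y)=(\operatorname{clip}(z),\theta^1,\dots,\theta^r,0,\dots,0).
$$

If $n_e<k\le n$, let the trial coordinate be $\zeta=z^1$ and put $U=\nu$. Otherwise let $\zeta=x^1$ and $U=w$. Let $Q_p$ be the quantile function of the density equal to $2(1-p)$ on $[0,\frac12]$ and $2p$ on $(\frac12,1]$. The rule $F_{H-1}$ sets every coordinate to $2H$ and then adds $Q_{p(a)}(U)$ to $\zeta$, where

$$
p(a)=\tfrac14\big(2+a^1-\phi(a)\big)\in[\tfrac14,\tfrac34].
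$$

The only unknown is the 1-Lipschitz function $\phi:[0,1]^k\to[0,\frac12]$.

A state is safe when $\zeta\le2H+\frac12$. The costs are

$$
\ell(x,u)=\lambda_{H-1}(x^1)\big(1-\operatorname{clip}(x^1-2H+2)\big),\qquad\ell_T(x)=2\operatorname{clip}(2H-x^1).
$$

**Lemma 5 (Validity of the Instances).** *These instances have the form (3), are parametric, and satisfy Assumptions 1–3 with constants independent of $\phi$. Their objective is*

$$
J(\sigma)=\begin{cases}(0,\,2),&T(\sigma)<H,\\ (p(a),\,1-a^1),&T(\sigma)=H,\end{cases} \tag{17}
$$

*where $a=a(\sigma)$ does not depend on $\phi$ and takes every value in $[0,1]^k$.*

*Proof.* In the rules with $t\le H-2$, the ego update uses only $(x,u)$ and the environment update uses only $(x,z)$. In the trial, $a$ is a function of $(x,z)$ when $\zeta=z^1$, and of $(x,u)$ when $\zeta=x^1$. So the dynamics have the form (3).

The quantile $Q_p(U)$ equals $U/(2-2p)$ for $U\le1-p$, and $1-(1-U)/(2p)$ otherwise. It is therefore 2-Lipschitz in $p\in[\frac14,\frac34]$. The dynamics, policies, and costs are built from bounded Lipschitz functions, which gives all the required Lipschitz bounds. Assumption 1(b) is trivial.

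For Assumption 1(c), let $\lambda=\lambda_{H-1}(x^1)$. The rules with $t\le H-2$ output coordinates at most $2H-1$, so the next value of $\zeta$ is at most $2H-1+2\lambda$. If $\lambda\le\frac12$, it is at least $\frac12$ from the boundary. If $\lambda>\frac12$, it is a constant plus $\lambda Q_p(U)$, and so has density at most $3$. In both cases $L_\partial=6$ suffices.

Along any execution, $x_t^1\in[2t,2t+1]$ for $t<H$, so only rule $t$ acts and the state is safe. In a sequence of horizon $H$, the vector $a$ lists the $k$ selected parameters in a fixed order, and the trial fails with probability $p(a)$. Evaluating the costs gives (17). ∎

### B. Minimax Lower Bound

The proof uses the hidden-bump instances familiar from bandit lower bounds [16], [17], together with the posterior argument of Poor and Verdú [18]. The logarithm arises because an archive must be correct at many risk levels at once.

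**Theorem 4 (Lower Bound).** *Assume (16), and let $G\ge2$ be an integer. Consider any planner that makes at most $G^{k+2}\log G$ calls to $\texttt{Step}$, at arbitrary states and controls. On some instance of Lemma 5, its output satisfies*

$$
\mathbb P\Big(\operatorname{err}(\mathcal R)\le\frac1{30G}\Big)\le\frac1G+e^{-G/8}+\frac{4e^2}{G^{2/3}} .
$$

*Proof.* Put $h=1/G$, $\epsilon=h/30$, and $A=G^{k-1}$. Divide $[0,1]^k$ into cubes of side $h$, indexed by $(g,i)$. Here $g\in\{1,\dots,G\}$ identifies the slab along the first axis, and $i\in\{1,\dots,A\}$ identifies the cube in that slab. With $a_{g,i}$ the center of the cube, let

$$
\phi_{g,i}(a)=\big(h/2-\|a-a_{g,i}\|_\infty\big)_+ .
$$

For $S\in\{0,\dots,A\}^G$, use the instance with $\phi_S=\sum_{g:S_g\ne0}\phi_{g,S_g}$. The bumps do not overlap, so $\phi_S$ is 1-Lipschitz.

*An accurate archive determines $S$.* Suppose an archive has error at most $\epsilon$ for two vectors $S\ne S'$. After exchanging them if necessary, there is $g$ with $S_g=i\ne0$ and $S'_g\ne i$. Apply Definition 2(b) under $S$ to a sequence with $a(\sigma^*)=a_{g,i}$. By (17), some entry has horizon $H$ and satisfies

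$$
a^1\ge a_{g,i}^1-\epsilon,\qquad a^1-\phi_S(a)\le a_{g,i}^1-h/2+4\epsilon .
$$

Since $\phi_S\le h/2$, we get $|a^1-a^1_{g,i}|\le4\epsilon<h/2$, so $a$ lies inside slab $g$. We also get $\phi_S(a)\ge h/2-5\epsilon=h/3$. Thus $a$ is inside cube $(g,i)$, where $\phi_{S'}=0$. The risks of this entry under $S$ and $S'$ differ by at least $h/12>2\epsilon$. Its label cannot be within $\epsilon$ of both, a contradiction.

*Reduction to coin tosses.* The variable $Q_p(U)$ has the law of $(B+U')/2$, where $B$ is Bernoulli$(p)$ and $U'$ is an independent uniform variable. Any simulator call can therefore be reproduced from one toss with bias $p(a)$ and independent randomness. Condition on all randomness other than $S$ and the tosses. It suffices to treat a deterministic procedure that makes at most $N\le G^{k+2}\log G$ tosses.

*The posterior of $S$ is small.* Draw the $S_g$ independently, each equal to $0$ with probability $\frac12$ and otherwise uniform on $\{1,\dots,A\}$. Let $\varpi$ be the posterior given the tosses, and let $Z=\{g:S_g=0\}$.

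For $g\in Z$, consider the vector obtained from $S$ by setting $S_g=i$. Its prior mass is $1/A$ times that of $S$. Let $\mathcal L_{g,i}$ be its likelihood divided by that of $S$, and put $W=\prod_{g\in Z}\prod_i\mathcal L_{g,i}^{-1}$. When $Z\neq\varnothing$, the arithmetic-geometric mean inequality gives

$$
\frac1{\varpi(S)}\ \ge\ \frac1A\sum_{g\in Z}\sum_i\mathcal L_{g,i}\ \ge\ |Z|\,W^{-1/(|Z|A)}. \tag{18}
$$

Each toss affects at most one of these ratios. If it does, let $p$ be its true bias and $p'$ its bias under the alternative. Then $|p-p'|\le h/8$ and $p'\in[\frac14,\frac34]$. Given $S$ and the past, the toss multiplies $W$ by a factor with mean

$$
\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}=1+\frac{(p-p')^2}{p'(1-p')}\le1+\frac{h^2}{12}.
$$

Hence $\mathbb E[W\mid S]\le e^{Nh^2/12}$. By Markov's inequality, $\log W\le(G^k/12+1)\log G$ except with probability $1/G$. By Hoeffding's inequality, $|Z|\ge G/4$ except with probability $e^{-G/8}$. When both bounds hold,

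$$
W^{1/(|Z|A)}\le\exp\big((\tfrac13+4G^{-k})\log G\big)\le e^2G^{1/3},
$$

and (18) gives $\varpi(S)\le\beta:=4e^2G^{-2/3}$.

Finally, every estimator $\hat S$ satisfies

$$
\mathbb P\big(\hat S=S,\ \varpi(S)\le\beta\big)=\mathbb E\big[\varpi(\hat S)\,\mathbb 1_{\varpi(\hat S)\le\beta}\big]\le\beta .
$$

An accurate archive recovers $S$, so the claimed bound holds on average over the prior. It therefore holds for some instance. ∎

**Corollary 2 (Exact Simulation Complexity).** *Assume (16) and fix $\alpha\in(0,1)$. For parametric instances satisfying Assumptions 1–3,*

$$
O\Big(\epsilon^{-(2+\min\{d,\ \bar Kn_\theta\})}\log\frac1\epsilon\Big)
$$

*forward calls suffice to return, with probability at least $1-\alpha$, an archive with error at most $\epsilon$ and $O(1/\epsilon)$ entries. On the family of Lemma 5, both orders are necessary in the worst case as $\epsilon\to0$. In particular, the rate of SP-SST is minimax optimal when $\bar K>n$.*

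*Proof.* If $d\le\bar Kn_\theta$, apply Theorem 3 and Lemma 4 with $\delta=\epsilon/C$. Otherwise, label each of the $O(\delta^{-\bar Kn_\theta})$ sequences in $\Sigma_\delta$ by the average of $N_p$ rollouts, and apply step 3 of Algorithm 1. Hoeffding's inequality and Lemma 2 give error $O(\delta)$ with probability at least $1-\alpha$.

The lower bound on calls is Theorem 4 with $G=\lfloor1/(30\epsilon)\rfloor$. For the size bound, take $\phi=0$. By (17), one entry covers targets whose values of $a^1$ lie in an interval of length at most $5\epsilon$. At least $1/(5\epsilon)$ entries are therefore needed. ∎

### C. Effects of the Sparsity Parameters of SMO-SST

For the second family, let $\bar K=H=s+2$ with $s\ge2$, and $\tau_{\max}=1$. Take $\mathcal X=[0,2H+1]$, $\mathcal Z=[0,1]^2$, $\mathcal U=[0,1]$, and the constant policies $\pi_\theta\equiv\theta\in[0,1]$. Let $x_0=0$ and

$$
f_e(x,u)=u+\sum_t\lambda_t(x)(2t+2).
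$$

Then $x_t=2t+\theta_t$, where $\theta_t$ is the parameter of segment $t$. Set $\ell=0$, and keep the terminal cost of Section VI-A.

From its initial mode, the environment enters a mode $(1,i,j)$, with the pair $1\le i<j\le s$ chosen uniformly. For $t\le s$, it moves from $(t,i,j)$ to $(t+1,i,j)$. In doing so, it copies $\operatorname{clip}(x-2t)$ into $z^1$ if $t=i$ and into $z^2$ if $t=j$. At all other transitions $z$ is unchanged.

From $(s+1,i,j)$, the environment enters an absorbing unsafe mode with probability $\psi_{ij}(z)$, and an absorbing safe mode otherwise. Here $\psi_{ij}:[0,1]^2\to[0,1]$ is 1-Lipschitz. All other modes are safe, so the safe set has empty boundary.

Assumptions 1–3 hold, and $d=3$. Sequences shorter than $H$ have objective $(0,2)$. The others have cost zero and risk

$$
\binom s2^{-1}\sum_{i<j}\psi_{ij}(\theta_i,\theta_j). \tag{19}
$$

**Theorem 5 (Separation).** *For $\theta^*\in[0,1]^s$, let $\psi_{ij}(z)=\frac12(|z^1-\theta_i^*|+|z^2-\theta_j^*|)$. Run SMO-SST with exact propagation and uniformly sampled policies.*

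1. *For every $\theta^*$ and all fixed $\delta_{\mathrm w},\delta_q>0$, its error is almost surely bounded away from zero.*
2. *Fix any schedule of radii and restarts in advance, an iteration count $I$, and $\epsilon<2$. For some $\theta^*$, the probability of reaching error at most $\epsilon$ within $I$ iterations is at most $I(2e\epsilon)^{\bar K-2}$.*

*Proof.* Write $\theta=(\theta_1,\dots,\theta_s)$. The risk (19) equals $\|\theta-\theta^*\|_1/s$, so the Pareto front is $\{(0,0)\}$.

All nodes of depth one have objective $(0,2)$. By the tie rule, the first node in each depth-one witness remains its only active node. The witness centers are $\delta_{\mathrm w}$-separated in a compact space, so there are finitely many. Hence only finitely many values of $\theta_1$ are ever extended, and almost surely none equals $\theta_1^*$. This proves the first claim.

For the second claim, the laws and objectives of nodes of depth below $\bar K$ do not depend on $\theta^*$. Nodes of depth $\bar K$ are never extended and compete only with each other. The distribution of the list of generated sequences therefore does not depend on $\theta^*$.

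Draw $\theta^*$ uniformly from $[0,1]^s$. A given sequence satisfies $J\le\epsilon\mathbf 1$ with probability at most the volume of an $\ell_1$-ball of radius $s\epsilon$, which is $(2s\epsilon)^s/s!\le(2e\epsilon)^s$. Sum over the $I$ sequences and choose a $\theta^*$ whose success probability is at most the average. ∎

The second argument also applies when each node propagates its own particles, in which case every iteration uses at least one simulator call. SMO-SST then needs $\Omega(\epsilon^{-(\bar K-2)})$ calls. For every fixed $\bar K$ and confidence, SP-SST needs $O(\epsilon^{-5}\log(1/\epsilon))$ calls on the same instances.

This family also shows why the saving should not be expected to extend to running time.

**Proposition 1 (Running Time).** *Suppose a planner attains error at most $\epsilon$ with probability at least $2/3$ on every instance of the form (19), using $f(\bar K)\epsilon^{-o(\bar K)}$ bit operations for some function $f$. Then $s$-Clique on graphs with $G$ vertices has a bounded-error algorithm with expected running time $f'(s)G^{o(s)}$ for some function $f'$.*

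*Proof.* Let $h=1/G$ and assign vertex $v$ the point $c_v=(v-\frac12)h$. For all $i<j$, set

$$
\psi_{ij}(z)=1-\sum_{(v,v')}\big(h/2-\|z-(c_v,c_{v'})\|_\infty\big)_+ ,
$$

where the sum is over ordered pairs of adjacent vertices. An $s$-clique yields a sequence with objective $(1-h/2,\,0)$. If there is no $s$-clique, every sequence of horizon $H$ has a pair with $\psi_{ij}(\theta_i,\theta_j)=1$, and so has risk at least $1-h/2+h/s^2$.

Take $\epsilon=h/(4s^2)$. An archive with error at most $\epsilon$ contains a label at most $(1-h/2+2\epsilon,\ 2\epsilon)$ exactly when an $s$-clique exists. Simulator calls at rational inputs can be answered in expected polynomial time, which gives the stated bound. ∎

By the reduction of Chen et al. [19], such an algorithm for $s$-Clique would contradict the randomized Exponential Time Hypothesis.

## VII. Conclusion

We have addressed both questions left open in [1] with a single modified planner. Under the regularity assumptions of that paper, SP-SST converges almost surely to the risk-cost Pareto front using only forward simulation of particles. For Lipschitz-parameterized policies, it reaches error $\epsilon$ with $O(\epsilon^{-(d+2)}\log(1/\epsilon))$ simulator calls at fixed confidence. This order is optimal when $\bar K>n$.

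The results are worst-case statements, with constants that can be large, and we have not tested the planner experimentally. The lower bound assumes fresh noise in every call. It remains open to determine the optimal rate when disturbances can be replayed, and the optimal exponent for nonparametric policy classes.

## References

[1] T. M. Vielmetti, D. Cherenson, and D. Panagou, "Multi-objective kinodynamic planning in stochastic environments," arXiv:2607.19284, 2026.

[2] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robot. Res.*, vol. 35, no. 5, 2016.

[3] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian, "Multi-objective kinodynamic motion planning with asymptotic Pareto optimality," arXiv:2607.15508, 2026.

[4] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

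[5] B. Ichter, E. Schmerling, A. Agha-mohammadi, and M. Pavone, "Real-time stochastic kinodynamic motion planning via multiobjective search on GPUs," in *Proc. ICRA*, 2017.

[6] Z. Zhong, S. Golestaneh, and C. Chamzas, "Terminal matters: Kinodynamic planning with a terminal cost and learned uncertainty in belief state-cost space," arXiv:2605.09046, 2026.

[7] R. Alterovitz, T. Siméon, and K. Goldberg, "The stochastic motion roadmap: A sampling framework for planning with Markov motion uncertainty," in *Proc. RSS*, 2007.

[8] V. A. Huynh, L. Kogan, and E. Frazzoli, "A martingale approach and time-consistent sampling-based algorithms for risk management in stochastic optimal control," arXiv:1312.7602, 2013.

[9] A. Y. Ng and M. I. Jordan, "PEGASUS: A policy search method for large MDPs and POMDPs," in *Proc. UAI*, 2000.

[10] R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst, "Model-free Monte Carlo-like policy evaluation," in *Proc. AISTATS*, 2010.

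[11] S. McGregor, R. Houtman, C. Montgomery, R. Metoyer, and T. G. Dietterich, "Factoring exogenous state for model-free Monte Carlo," arXiv:1703.09390, 2017.

[12] M. Kearns and D. Koller, "Efficient reinforcement learning in factored MDPs," in *Proc. IJCAI*, 1999.

[13] S. R. Sinclair, S. Banerjee, and C. L. Yu, "Adaptive discretization for episodic reinforcement learning in metric spaces," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, no. 3, 2019.

[14] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *J. Mach. Learn. Res.*, vol. 5, 2004.

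[17] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. STOC*, 2008.

[18] H. V. Poor and S. Verdú, "A lower bound on the probability of error in multihypothesis testing," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

[19] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. Syst. Sci.*, vol. 72, no. 8, 2006.
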